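# Competitive Online Optimization and Control from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the competitive ratio of online convex optimization with switching costs when the learner observes only the cost it incurs. The hitting costs are $m$-strongly convex and $l$-smooth on $\mathbb R^d$, with $\kappa=l/m$. For the squared switching cost, $l\ge1$ and $2\le\kappa\le d$, the optimal ratio is $\Theta(l\kappa^{3/2}d^4)$, with no additive term. For a switching cost on $q$-th differences it is $\Theta_q(l\kappa^{2q-1/2}d^{4q})$. A simple randomized algorithm attains these bounds, while every deterministic algorithm has a ratio exponential in $d$. The same bounds hold for a class of linear control problems in which the state is never observed.

## 1 Introduction

We consider online convex optimization (OCO) in which a learner pays a hitting cost $f_t(y_t)$ for its action and a switching cost for moving. Performance is measured by the *competitive ratio*, which compares the learner with the best sequence of actions in hindsight. We ask whether this ratio can be bounded under *bandit feedback*, where round $t$ reveals only the number $f_t(y_t)$, and if so, how small it can be.

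Two lines of work stop short of this question. The first has gradually reduced what a competitive algorithm must know: the whole function in advance [2], its shape but not its minimizer [1, 3], or only gradients [4, 5]. All of these algorithms use at least first-order information. The second line allows bandit feedback, but proves regret bounds that grow with the horizon [6–9]. These give no competitive ratio, because the offline cost can stay bounded as the horizon grows. We know of no earlier finite competitive ratio for the squared switching cost under bandit feedback, even in one dimension.

The obstacle is exploration. A bandit learner must perturb its actions in order to learn. However, perturbations of any prescribed size are unaffordable, since the offline cost may be zero.

**Main contributions.** First, we give an algorithm, Optimistic Bandit Descent, whose competitive ratio is polynomial in $d$ and $\kappa$. It needs no bound on the costs, the gradients or the domain. It parallels the optimistic principle of Shi et al. [1]: correct past actions in hindsight, and pay nothing for a possibility that has not yet materialized. Second, we prove a lower bound that matches it simultaneously in $d$, $\kappa$ and $l$. Third, we classify all switching costs with scalar linear memory. Their ratio is dimension-free, polynomial in $d$, or infinite for large $d$, according to whether the memory is stable, marginal or unstable. Finally, we obtain optimal competitive ratios for control from cost observations alone.

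## 2 Background and model

We review the closest results and then define the problem. Vector norms are Euclidean. Sequences vanish at times $t\le0$, and for sequences we write $\langle a,b\rangle=\sum_{t=1}^T\langle a_t,b_t\rangle$ and $\|a\|^2=\langle a,a\rangle$.

### 2.1 Switching costs and limited feedback

**Smoothed online convex optimization (SOCO).** Here the switching cost is $\frac12\|y_t-y_{t-1}\|^2$. If $f_t$ is revealed before the learner acts, the optimal ratio is $\frac12(1+\sqrt{1+4/m})$ [2]. Shi et al. [1] introduced longer memory and the Optimistic ROBD algorithm, which learns the minimizer of $f_t$ only after acting. Pan et al. [3] extended this to longer delays. Senapati and Vaze [4] obtain the ratio $O((1+l)(1+1/m))$ from $O(\kappa)$ gradients per round. Shah et al. [5] use one gradient and one value per round, for $d=1$ and an unsquared switching cost.

**Bandit convex optimization.** The one-point gradient estimator that we modify is that of Flaxman et al. [6]. Dynamic regret with bounded losses and domains is studied in [7, 8]. Bhuyan et al. [9] combine bandit feedback with switching costs, and obtain sublinear dynamic regret for quadratic costs in stochastic environments.

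Among lower bounds, the time scale $d^2$ appears in Shamir [10]. Rajaraman and Han [11] showed that convex bandits are harder than linear bandits by hiding the informative actions behind an unknown linear map. Our lower bound in $\kappa$ adapts their construction and their posterior Fisher information matrix.

### 2.2 Structured memory with bandit feedback

We use the switching costs of [1] with real scalar coefficients. Let
$$P(z)=1-\sum_{i=1}^pc_iz^i=\prod_{i=1}^p(1-\lambda_iz).$$
Power series in $z$ act on sequences with $z$ as the unit delay, so $(Py)_t=y_t-\sum_ic_iy_{t-i}$. The learner knows $P,m,l$, and the interaction is as follows.

1. The adversary fixes $T$ and functions $f_1,\dots,f_T:\mathbb R^d\to[0,\infty)$, each $m$-strongly convex and $l$-smooth.
2. In round $t$ the learner picks $y_t\in\mathbb R^d$, possibly at random.
3. The learner observes only $f_t(y_t)$ and pays $f_t(y_t)+\frac12\|(Py)_t\|^2$.

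An algorithm is $\Gamma$-competitive if $\mathbb E\,\mathrm{cost}(ALG)\le\Gamma\,\mathrm{cost}(OPT)$ on every instance, where $\mathrm{cost}(OPT)$ is the minimum total cost over all action sequences. Let $\mathrm{CR}^*$ be the infimum of the achievable $\Gamma$.

Two properties of $P$ matter. One is $\rho=\max_i|\lambda_i|$. The other, when $\rho=1$, is the largest multiplicity $q$ of a $\lambda_i$ on the unit circle. SOCO has $P=1-z$ and $q=1$. Penalizing acceleration gives $P=(1-z)^2$ and $q=2$.

## 3 Algorithms for bandit feedback

The problem behaves very differently depending on whether $\rho=1$. We begin with the simpler case.

### 3.1 Case 1: stable or unstable memory ($\rho\ne1$)

**Theorem 1.** *Let $l\ge1$ and $\kappa\ge2$. If $\rho<1$, then $\mathrm{CR}^*=\Theta_P(l)$, and always playing $0$ attains this order. If $d\ge3$ and $\log\rho>C/d^2$, where $C$ is a universal constant, then $\mathrm{CR}^*=\infty$.*

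The proof is in Appendix D. The second statement contrasts with [1], where the ratio is finite for every $\rho$. It holds because one cost observation can multiply the learner's Fisher information by only $1+O(d^{-2})$, while the memory multiplies its error by $\rho$. This resembles the data-rate theorems of control theory [12].

### 3.2 Case 2: marginal memory ($\rho=1$)

This case includes SOCO, and here the learner must track the minimizers. For a large constant $\Lambda$ depending only on $P$, set
$$B=\lceil\Lambda\sqrt\kappa\rceil,\qquad \nu=\frac m\Lambda,\qquad \eta=\frac1{\Lambda^2ld^2},\qquad \epsilon=\eta\nu=\frac1{\Lambda^3\kappa d^2},\qquad\gamma=1-\epsilon .$$
For $s>0$, define the clipping function $\psi_s(v)=\min\{\max\{v,s^2/2\},6s^2\}-s^2/2$.

> **Algorithm 1: Optimistic Bandit Descent**
>
> Divide time into blocks of $B$ rounds. Empty the list $\mathcal L$ at the start of each block. In round $t$, compute
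> $$x_t=\sum_{i=1}^pc_i\Big(x_{t-i}-\frac{1-\gamma^i}{\nu}\,g_{t-i}\Big)$$
> and toss a fair coin.
>
> **Heads.** Play $y_t=x_t$ and set $g_t=0$. If $f_t(x_t)>0$, append to $\mathcal L$ the largest number $2^j$, $j\in\mathbb Z$, not exceeding $\sqrt{f_t(x_t)}$.
>
> **Tails.** Draw $k$ uniformly from $\{1,\dots,B\}$. If $k>|\mathcal L|$, play $y_t=x_t$ and set $g_t=0$. Otherwise, let $s$ be the $k$-th entry of $\mathcal L$, let $\delta=s/\sqrt{8l}$, and draw a uniform unit vector $\omega$. Play $y_t=x_t+\delta\omega$ and set $g_t=\frac d\delta\,\psi_s(f_t(y_t))\,\omega$.

The algorithm rests on two ideas. The first has a counterpart in [1]. When nothing is known about the next minimizer, Optimistic ROBD plays $\sum_ic_i\hat y_{t-i}$, where $\hat y$ is a sequence of actions corrected in hindsight. This is the continuation that would need no switching cost. Our $x_t$ is formed in the same way, with each correction estimated from one cost value. For SOCO the update is $x_{t+1}=x_t-\eta g_t$.

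The second idea is to explore optimistically. Each block starts on the assumption that nothing needs to be learned, and every perturbation replays the size of a cost already paid. Exploration therefore costs only a constant times the hitting cost. The scales are sampled rather than averaged because costs at the same distance from the minimizer can differ by a factor of $\kappa$, and a perturbation is most informative when its scale matches the current cost.

**Theorem 2.** *Suppose $\rho=1$. For all $d\ge1$, all $0<m\le l$, and every sequence $y^*$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{cost}(ALG)\le C_P\Big(1+\frac1l\Big)\sqrt\kappa\,\Big(\sum_{t=1}^Tf_t(y_t^*)+m(\kappa d^2)^{2q}\|Py^*\|^2\Big).$$

The proof is in Appendix B. Our main result is that the resulting ratio is optimal.

**Theorem 3 (Main result).** *Suppose $\rho=1$, $l\ge1$ and $2\le\kappa\le d$. Then*
$$\mathrm{CR}^*=\Theta_P\big(l\,\kappa^{2q-1/2}d^{4q}\big).$$
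*In particular, $\mathrm{CR}^*=\Theta(l\kappa^{3/2}d^4)$ for SOCO. Every deterministic algorithm has ratio $\Omega_P(l\,e^{qd/9})$.*

The lower bounds are proved in Appendices C and D. To interpret the formula, write it as $\sqrt{ml}\,N^{2q}$ with $N=\kappa d^2$. The adversary can hide the minimizer for about $N$ rounds, and in that time a unit switching cost per round carries it a distance of about $N^q$. Hiding it requires the curvature in the direction of the error to be as small as $m$. However, the adversary can raise this curvature to $l$ on a $\kappa^{-1/2}$ fraction of rounds, which is too rare for the learner to exploit cheaply. The learner therefore pays an average curvature of $\sqrt{ml}$.

## 4 Application to competitive online control

### 4.1 Control setting

Consider the input-disturbed system
$$\xi_{t+1}=\sum_{i=1}^pc_i\xi_{t+1-i}+u_t+w_t,\qquad \xi_t,u_t,w_t\in\mathbb R^d,$$
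with $\xi_t=0$ for $t\le1$ and total cost $\sum_{t=1}^T\big(h_t(\xi_{t+1})+\frac12\|u_t\|^2\big)$. The adversary fixes the disturbances $w_t$ and the functions $h_t\ge0$, which are $m$-strongly convex, $l$-smooth and minimized at $0$. The controller observes only the number $h_t(\xi_{t+1})$.

When the state and cost functions are observed, a dimension-free ratio is achievable [1]. When measurements carry adversarial additive noise, unstable systems admit no competitive controller [13].

### 4.2 Reduction and competitive policy

We use the change of variables of [1]. Put $y=P^{-1}u$, $v=-P^{-1}w$ and $f_t(\cdot)=h_t(\cdot-v_t)$. Then $\xi_{t+1}=y_t-v_t$, so the costs and observations are those of Section 2.2. Conversely, every instance of Section 2.2 arises in this way, with $v_t=\arg\min f_t$.

**Corollary 1.** *Theorems 1–3 hold for this control problem, with the policy $u_t=(Py)_t$. In particular, for $l\ge1$ and $2\le\kappa\le d$, the optimal ratio is $\Theta(l\kappa^{3/2}d^4)$ for the single integrator in $\mathbb R^d$ and $\Theta(l\kappa^{7/2}d^8)$ for the double integrator.*

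## 5 Concluding remarks

One cost value per round suffices to compete with the offline optimum, and we have determined the price up to constants. The upper bound holds for all $d,m,l$, but we prove it tight only for $l\ge1$ and $2\le\kappa\le d$. We have not optimized the constants. Constrained actions, matrix-valued memory and adaptive adversaries remain open.

## References

[1] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, A. Wierman. Online optimization with memory and competitive control. NeurIPS, 2020.

[2] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: an optimal algorithm for smoothed online optimization. NeurIPS, 2019.

[3] W. Pan, G. Shi, Y. Lin, A. Wierman. Online optimization with feedback delay and nonlinear switching cost. arXiv:2111.00095.

[4] S. Senapati, R. Vaze. Online convex optimization with switching cost and delayed gradients. arXiv:2310.11880.

[5] H. Shah, P. Chandrasekhar, R. Vaze. Online convex optimization with switching cost with only one single gradient evaluation. arXiv:2507.04133.

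[6] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[7] P. Zhao, G. Wang, L. Zhang, Z.-H. Zhou. Bandit convex optimization in non-stationary environments. JMLR, 2021.

[8] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980.

[9] N. Bhuyan, D. Mukherjee, A. Wierman. SCaLE: switching cost aware learning and exploration. arXiv:2601.09042.

[10] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[11] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[12] G. Nair, R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim., 2004.

[13] G. Goel, B. Hassibi. Measurement-feedback control with optimal data-dependent regret. arXiv:2209.06425.

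[14] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA, 1967.

[15] N. Bastianello, R. Carli, S. Zampieri. Internal model-based online optimization. IEEE Trans. Automatic Control, 2024.

[16] T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

## Appendix A: Preliminaries

Let $f\ge0$ be $m$-strongly convex and $l$-smooth. Then $\|\nabla f\|^2\le2lf$, so $\sqrt f$ is $\sqrt{l/2}$-Lipschitz. This and strong convexity at the midpoint give, respectively,
$$f(x)\le2f(y)+l\|x-y\|^2,\qquad f(x)+f(y)\ge\frac m4\|x-y\|^2.\tag{1}$$

The lower bounds use four classical facts.

**Hardy's inequality.** Let $X\in\mathbb R^n$, $n\ge3$, have a density $\pi$ with $\sqrt\pi$ locally Lipschitz. For every $y$,
$$(n-2)^2\,\mathbb E\|X-y\|^{-2}\le\mathbb E\|\nabla\log\pi(X)\|^2.\tag{2}$$
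This is the inequality $\frac{(n-2)^2}4\int u^2/\|x-y\|^2\le\int\|\nabla u\|^2$ on $H^1(\mathbb R^n)$, applied to $u=\sqrt\pi$.

**Šidák's inequality** [14]. For a centered Gaussian vector $X$, $\Pr(|X_i|\le a\ \forall i)\ge\prod_i\Pr(|X_i|\le a)$.

**Gaussian matrices.** An $n\times n$ matrix $W$ with independent $N(0,1/n)$ entries has $\mathbb E\|W\|_{\rm op}\le2$.

**Spherical caps.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$. For every $y$ and $0<a<1$,
$$\Pr(|\langle\theta,y\rangle|>a\|y\|)\le2e^{-na^2/2},\qquad\Pr(\|\theta-y\|\le a)\le a^{n-1}.$$

## Appendix B: Proof of Theorem 2

In this appendix, $C,c>0$ depend only on $P$ and not on $\Lambda$, until $\Lambda$ is fixed at the end. Put
$$e=x-y^*,\qquad w=Py^*,\qquad a_t=\sqrt{f_t(x_t)}.$$
Round $t$ has *level* $j\in\mathbb Z$ if $2^j\le a_t<2^{j+1}$. The level is determined before the coin is tossed.

For a block $I$, let $n_j$ count its rounds of level $j$, and define
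$$\bar n_j=\sum_{i\ge j}n_i,\qquad Q_I=\frac1B\sum_j4^jn_j^2,\qquad r_I=\max_{t\in I}\|e_t\|.$$
Since $2^j\bar n_j=\sum_{k\ge0}2^{-k}(2^{j+k}n_{j+k})$, Minkowski's inequality gives
$$\sum_j4^j\bar n_j^2\le4BQ_I.\tag{3}$$
We relate the totals
$$Q=\mathbb E\sum_IQ_I,\quad R=\mathbb E\sum_IBr_I^2,\quad A=\mathbb E\sum_ta_t^2,\quad V=\mathbb E\|g\|^2,\quad U=\sum_tf_t(y_t^*).$$
They are finite, because on a fixed instance the iterates are bounded, by induction on $t$. The quantity $Q$ measures the algorithm's progress. We prove four lemmas and then combine them.

The first lemma replaces the usual regret inequality for gradient descent. It is a frequency-domain argument of a kind standard in robust control; see [15] for related designs of tracking algorithms.

**Lemma 1.** *On every sample path, $2\langle g,e\rangle\le p\eta\|g\|^2+\nu\|e\|^2+C\nu\epsilon^{-2q}\|w\|^2$.*

*Proof.* Let $P_\gamma(z)=P(\gamma z)$ and $h=g/\nu$. The update reads $Px=-(P_\gamma-P)h$, so
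$$P_\gamma h=P(h-e)-w.\tag{4}$$
For $|z|=1$, put $D_i=|1-\lambda_iz|^2$. Expanding the squares gives
$$\gamma^{-1}|1-\gamma\lambda_iz|^2=D_i+\epsilon(\gamma^{-1}-|\lambda_i|^2)\ge D_i+\epsilon^2 .$$
For a small enough $c$, at most $q$ of the $D_i$ lie below $c$ at any one $z$. Expand $\prod_i(D_i+\epsilon^2)$ and keep two terms: $\prod_iD_i$, and the term in which the $q$ smallest $D_i$ are replaced by $\epsilon^2$. On the unit circle this gives
$$\gamma^{-p}|P_\gamma|^2\ge|P|^2+\beta,\qquad\beta=c\,\epsilon^{2q}.$$

Extend $h-e$ and $w$ by zero after time $T$, and solve (4) for the sequence on its left. The solution agrees with $h$ up to time $T$. It is square-summable, since $P_\gamma$ has no zeros in the closed unit disk. Parseval's identity and Cauchy–Schwarz at each frequency yield
$$\gamma^p\|h\|^2\le\|h-e\|^2+\|w\|^2/\beta .$$
Expand the square, multiply by $\nu$, and use $1-\gamma^p\le p\epsilon$. ∎

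The second lemma treats one perturbation.

**Lemma 2.** *Condition on the past and on round $t$ using the scale $s$. Then*
$$\|g_t\|^2\le242\,ld^2s^2\,\mathbf 1\{a_t\ge s/4\},\qquad \mathbb E_\omega\langle g_t,e_t\rangle\ge\frac{s^2}8\mathbf 1\{s\le a_t<2s\}-f_t(y_t^*).$$

*Proof.* On the ball of radius $\delta$ around $x_t$, we have $|\sqrt{f_t}-a_t|\le s/4$. If $a_t<s/4$, then $\psi_s\circ f_t$ vanishes on this ball. Since $0\le\psi_s\le\frac{11}2s^2$, the first claim follows.

Let $Y$ be uniform in the ball, and let $E$ be the event $s^2/2<f_t(Y)<6s^2$. The function $\psi_s\circ f_t$ is Lipschitz on the ball, and level sets of $f_t$ have measure zero. The divergence theorem therefore gives $\mathbb E_\omega g_t=\mathbb E[\mathbf 1_E\nabla f_t(Y)]$.

By convexity and $\|\nabla f_t(Y)\|\,\delta\le\frac s2\sqrt{f_t(Y)}$, on $E$ we have
$$\langle\nabla f_t(Y),x_t-y_t^*\rangle\ge f_t(Y)-f_t(y_t^*)-\frac s2\sqrt{f_t(Y)}\ge\frac{s^2}8-f_t(y_t^*).$$
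If $s\le a_t<2s$, then $\sqrt{f_t(Y)}\in[3s/4,9s/4]$, so $E$ always occurs. ∎

The third lemma shows that $Q$ controls both the progress and the variance.

**Lemma 3.** *We have*
$$\mathbb E\langle g,e\rangle\ge\frac{Q-6A/B}{128}-U,\qquad V\le1000\,ld^2Q,\qquad\mathbb E\|y-x\|^2\le\frac A{16l}.$$

*Proof.* Fix a block $I$. Let $k_{t,j}$ be the number of copies of $2^j$ in $\mathcal L$ before round $t$, and let $k_j$ be the number at the end of the block. Given the past, round $t$ uses the scale $2^j$ with probability $k_{t,j}/(2B)$. Because the coin is fair,
$$\mathbb E\sum_{t\in I}\frac{k_{t,j}}2\mathbf 1\{t\text{ has level }j\}=\mathbb E\sum_{t\in I}k_{t,j}\mathbf 1\{t\text{ has level }j,\text{ heads}\}=\mathbb E\binom{k_j}2 .$$
The variable $2k_j-n_j$ is a sum of martingale differences, with second moment $\mathbb En_j$. Hence $\mathbb Ek_j=\mathbb En_j/2$, and
$$\mathbb En_j^2\le8\,\mathbb Ek_j^2+2\,\mathbb En_j=16\,\mathbb E\binom{k_j}2+6\,\mathbb En_j .$$
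Combining these facts with Lemma 2 and $\sum_j4^jn_j\le\sum_{t\in I}a_t^2$ proves the first claim.

Next, $k_{t,j}\le n_j$. By Lemma 2, the conditional expectations of $\|g_t\|^2$ over the block sum to at most
$$\frac{121\,ld^2}B\sum_j4^jn_j\bar n_{j-2}\le968\,ld^2Q_I,$$
where we use Cauchy–Schwarz and (3).

Finally, the conditional expectation of $\|y_t-x_t\|^2$ is at most $\frac1{2B}\sum_{i\in I}a_i^2/(8l)$. Summing over rounds proves the last claim. ∎

The fourth lemma bounds the cost and the tracking error in terms of $Q$.

**Lemma 4.** *If $pB\epsilon\le1$, then*
$$A\le4U+7\sqrt{lRQ},\qquad mR\le C\big(Q+U+mB^2\eta^2V+mB^{2q}\|w\|^2\big).$$

*Proof.* Fix a block $I$. By (1), a round with $a_t^2>2lr_I^2$ has $a_t^2\le4f_t(y_t^*)$. The other rounds contribute at most
$$\sum_{j:\,4^j\le2lr_I^2}4^{j+1}n_j\le4\sqrt{\tfrac83lr_I^2}\,\sqrt{BQ_I}\le7\sqrt{lBr_I^2Q_I}$$
to $\sum_{t\in I}a_t^2$. Summing over blocks and applying Cauchy–Schwarz gives the first claim.

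For the second claim, we show that a large error in one round forces a large error in many nearby rounds. By (4),
$$e=-Kg-P^{-1}w,\qquad K=\frac1\nu\Big(\frac{P_\gamma}P-1\Big),\qquad\frac{P_\gamma}P=\prod_i\Big(1+\epsilon\sum_{n\ge1}\lambda_i^nz^n\Big).$$
For $1\le n\le pB$, the $n$-th coefficient of $K$ has modulus at most
$$\frac1\nu\sum_{i=1}^p\binom pi\epsilon^in^{i-1}\le2^p\eta .$$
By partial fractions, the coefficients of $P^{-1}$ up to degree $pB$ have modulus at most $CB^{q-1}$.

For $1\le k\le B$, let $\Pi_k(z)=\prod_i(1-\lambda_i^kz^k)$. The moduli of its coefficients sum to at most $2^p$. Since $P$ divides $\Pi_k$, both $\Pi_kK$ and $\Pi_kP^{-1}$ are polynomials of degree at most $pk$. Let $I^+$ consist of $I$ and the up to $p$ blocks immediately before it. For $t\in I$, Cauchy–Schwarz gives
$$\|(\Pi_ke)_t\|^2\le E_I^2:=CB\sum_{s\in I^+}\big(\eta^2\|g_s\|^2+B^{2q-2}\|w_s\|^2\big).$$

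Suppose $r_I>2E_I$, and take $t\in I$ with $\|e_t\|=r_I$. For every $k\le B$, some $i\in\{1,\dots,p\}$ then satisfies
$$\|e_{t-ik}\|\ge r':=2^{-p-1}r_I .$$
One value of $i$ works for at least $B/p$ values of $k$. Hence some block $I'\subseteq I^+$ contains at least $B/(p(p+1))$ rounds $s$ with $\|e_s\|\ge r'$. By (1), each such round has $f_s(y_s^*)\ge mr'^2/8$ or $a_s^2\ge mr'^2/8$.

If the first alternative holds for at least half of these rounds, then $\sum_{s\in I'}f_s(y_s^*)\ge cmBr_I^2$. Otherwise, choose $j$ with $4^j\le mr'^2/8<4^{j+1}$. In the block $I'$ we then have $\bar n_j\ge cB$, so (3) gives $Q_{I'}\ge cmBr_I^2$.

In every case, including $r_I\le2E_I$,
$$mBr_I^2\le4mBE_I^2+C\sum_{I'\subseteq I^+}\Big(Q_{I'}+\sum_{s\in I'}f_s(y_s^*)\Big).$$
Each block lies in at most $p+1$ of the sets $I^+$. Summing and taking expectations finishes the proof. ∎

We now prove Theorem 2. Let $Z=U+m\epsilon^{-2q}\|w\|^2$. Since $B\le2\Lambda\sqrt\kappa$, for large $\Lambda$ we have $pB\epsilon\le1$ and, by Lemma 3,
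$$mB^2\eta^2V\le\frac{4000}{\Lambda^2d^2}\,Q\le Q .$$
Lemma 4 thus gives
$$mR\le C(Q+Z),\qquad A\le C\sqrt\kappa\,(Q+Z).\tag{5}$$
Combining Lemmas 1 and 3 with $\mathbb E\|e\|^2\le R$, and then using (5), we obtain
$$Q\le\frac{6A}B+64p\eta V+64\nu R+CZ\le\frac C\Lambda(Q+Z)+CZ .$$
Fix $\Lambda\ge2C$. Then $Q\le CZ$ and $A\le C\sqrt\kappa\,Z$.

By (1) and Lemma 3, the expected hitting cost is at most $2A+l\,\mathbb E\|y-x\|^2\le3A$. The coefficients of $(P_\gamma-P)/\nu$ have modulus at most $C\eta$, so the expected switching cost is at most
$$\mathbb E\|Px\|^2+\mathbb E\|P(y-x)\|^2\le C\big(\eta^2V+A/l\big)\le C(Q+A)/l .$$
Substituting $1/\epsilon=\Lambda^3\kappa d^2$ completes the proof. ∎

## Appendix C: Lower bounds under bandit feedback

**Theorem 4.** *There are universal constants $C,c>0$ such that the following hold for every $P$ and every nonzero $b\in\mathbb R^T$.*

*(a) If $\kappa\ge2$ and $d\ge3$, then $\mathrm{CR}^*\ge\frac l{18}\sum_tb_t^2e^{-Ct/d^2}\big/\|Pb\|^2$.*

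*(b) If $648\le\kappa\le d$ and $T\le c\kappa d^2$, then $\mathrm{CR}^*\ge c\sqrt{ml}\,\|b\|^2/\|Pb\|^2$.*

*(c) If $\kappa\ge2$ and $T<\frac12e^{d/18}$, every deterministic algorithm has ratio at least $\frac{2l}3\|b\|^2/\|Pb\|^2$.*

By continuity we may assume that every $b_t\ne0$. For (a) and (b), we draw a random instance and compare the expected cost of an arbitrary deterministic learner with the expected offline cost. Averaging over the learner's random seed then covers randomized algorithms.

Feedback is exact, so any noise must be part of an admissible cost function. We use a bounded random multiplier. Let $\Psi(\zeta)=\max\{(\zeta-1)(2-\zeta),0\}$, and let $\zeta_t$ be i.i.d. on $[1,2]$ with density $c_0\Psi(\zeta)^2/\zeta$, where $c_0$ normalizes.

For $\phi>0$, the observation $o=\phi/\zeta$ has density
$$\ell(o\mid\phi)=c_0\Psi(\phi/o)^2/o,\qquad o>0 .$$
The same formula gives $\ell=0$ for $\phi\le0$, and $\sqrt\ell$ is Lipschitz in $\phi$. We have $\partial_\phi\log\ell=\sigma(\zeta)/\phi$, where $\sigma=2\zeta\Psi'/\Psi$. Since $|\Psi'|\le1$,
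$$\mathbb E\sigma=2c_0\int_1^2\Psi\Psi'=0,\qquad\mathbb E\sigma^2\le J:=\mathbb E\frac{4\zeta^2}{\Psi(\zeta)^2}=6c_0 .$$

### C.1 Proof of (a)

Draw $\vartheta\sim N(0,I_d)$ and let $f_t(y)=\frac l{2\zeta_t}\|y-b_t\vartheta\|^2$. These costs are admissible. Playing $b_t\vartheta$ shows that $\mathbb E\,\mathrm{cost}(OPT)\le\frac d2\|Pb\|^2$.

After $t$ rounds, the gradient of the log posterior density at the true $\vartheta$ is
$$\Sigma_t=-\vartheta+\sum_{s\le t}\sigma(\zeta_s)\frac{2(\vartheta-y_s/b_s)}{\|\vartheta-y_s/b_s\|^2}.$$
Let $F_t=\mathbb E\|\Sigma_t\|^2$, so $F_0=d$. Applying (2) to the posterior gives
$$\mathbb E\|\vartheta-y_t/b_t\|^{-2}\le F_{t-1}/(d-2)^2\le9F_{t-1}/d^2 .$$
The increments of $\Sigma_t$ are martingale differences, so $F_t\le(1+36J/d^2)F_{t-1}$. Jensen's inequality now yields
$$\mathbb Ef_t(y_t)\ge\frac{lb_t^2}4\cdot\frac{d^2}{9F_{t-1}}\ge\frac{ld}{36}\,b_t^2e^{-36Jt/d^2}.$$
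Summing over $t$ proves (a). ∎

### C.2 Proof of (b)

The hidden map $W$, its posterior Fisher matrix, and the use of that matrix for anticoncentration follow Rajaraman and Han [11]; see also [16]. Their model has additive Gaussian noise. Here the noise is bounded and multiplicative, and the minimum of each cost is exactly zero. Lemma 6 handles these differences. We also add rare rounds of high curvature, which supply the extra factor $\sqrt\kappa$.

**The instance.** Let $n=\lfloor d/2\rfloor\ge324$ and $\mu=648/\kappa$, so that $1/n\le\mu\le1$. Write $y=(y',y'')\in\mathbb R^n\times\mathbb R^n$. If $d$ is odd, add the square of the remaining coordinate to $\phi_t$ below, which changes nothing in the argument.

Let $\mathcal S=\{t:b_t^2\ge\|b\|^2/(2T)\}$, so that $\sum_{t\in\mathcal S}b_t^2\ge\|b\|^2/2$. Draw the following independently of each other and of the $\zeta_t$.

- The vector $\theta$ is uniform on the unit sphere of $\mathbb R^n$.
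- The matrix $W\in\mathbb R^{n\times n}$ has density $\pi(W)\propto e^{-n\|W\|_F^2/2}\chi(W)^2$, where $\chi(W)=\min\{1,(4-\|W\|_{\rm op})_+\}$.
- For $t\in\mathcal S$, set $\mu_t=1$ with probability $\sqrt\mu$. In all other cases, set $\mu_t=\mu$.

Define
$$\phi_t(y)=\|y'-Wy''\|^2+\mu_t\|y''-b_t\theta\|^2,\qquad f_t=\frac l{36\,\zeta_t}\phi_t .$$
Since $\|W\|_{\rm op}\le4$, the quadratic part of $\phi_t$ lies between $\frac\mu{18}\|y\|^2$ and $18\|y\|^2$. Thus $f_t$ is $m$-strongly convex and $l$-smooth. Playing $b_t(W\theta,\theta)$ gives $\mathrm{cost}(OPT)\le\frac{17}2\|Pb\|^2$.

Abbreviate $\phi_t=\phi_t(y_t)$, and put $r_t=y_t'-Wy_t''$ and $\epsilon_0=e^{-9}$. Because $l\sqrt\mu\ge\sqrt{ml}$, it suffices to prove
$$\mathbb E\sum_t\phi_t\ge\frac{\epsilon_0^2}4\sqrt\mu\,\|b\|^2.\tag{6}$$
We may therefore assume $\mathbb E\sum_t\phi_t\le\sqrt\mu\,\|b\|^2$, which implies
$$\sum_{t\in\mathcal S}\mathbb E\|r_t\|^2/b_t^2\le2T\sqrt\mu.\tag{7}$$

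Reveal $\mu_t$ together with $o_t=\phi_t/\zeta_t$ after round $t$, and let $\mathbb E_t$ denote expectation given the first $t$ rounds of observations. The posterior density of $(W,\theta)$ is proportional to $\pi(W)L_t(W,\theta)$, where $L_t=\prod_{s\le t}\ell(o_s\mid\phi_s)$.

Let $\tau$ be the first round with $\|y_t''-b_t\theta\|\le\epsilon_0|b_t|$, with $\tau=\infty$ if there is none. Define
$$\alpha_t=-\frac{2\mu_tb_t}{o_t\Psi(\zeta_t)}\,y_t'',\qquad H_t=\sum_{s\le t,\ s<\tau}\alpha_s\alpha_s^\top .$$
The matrix $H_T$ measures the information gathered about $\theta$ before time $\tau$. We first show that it is small, and then that this prevents the learner from finding $\theta$.

**Lemma 5.** *If $T\le c\kappa d^2$ for a small enough universal $c$, then $\mathbb E\log\det(I+8H_T/n)\le3n$.*

*Proof.* Define the score and the potential
$$\Sigma_t=\nabla_W\log(\pi L_t)=\nabla\log\pi(W)-\sum_{s\le t}\frac{2\sigma(\zeta_s)}{\phi_s}\,r_s(y_s'')^\top,$$
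$$M_t=n^2I+\mathbb E_t\big[\Sigma_t^\top\Sigma_t+8nH_t\big].$$
Under the Gaussian law of $W$, Markov's inequality shows that $\chi=1$ with probability at least $1/3$. Also, $\chi$ is 1-Lipschitz in the Frobenius norm. Hence $\mathbb E\|\Sigma_0\|_F^2\le3(2n^3+8)\le7n^3$, and AM–GM gives $\log\det(M_0/n^2)\le n\log8$.

Suppose inductively that $M_{t-1}$ is finite. If $y_t''=0$, then $\mathbb E_{t-1}M_t=M_{t-1}$, so assume $y_t''\ne0$. Put
$$\Delta=(y_t'')^\top M_{t-1}^{-1}y_t'',\qquad h=M_{t-1}^{-1}y_t''/\Delta .$$
Write $W=W_0+Xh^\top$, where $X=Wy_t''$ and $W_0y_t''=0$. Given $W_0$, $\theta$ and the past observations, the gradient of the log density of $X$ is $\Sigma_{t-1}h$. Applying (2) and averaging gives
$$(n-2)^2\,\mathbb E_{t-1}\|r_t\|^{-2}\le\mathbb E_{t-1}\|\Sigma_{t-1}h\|^2\le h^\top M_{t-1}h=1/\Delta.\tag{8}$$

We next compute the drift of $M_t$. The cross terms in $\Sigma_t^\top\Sigma_t$ vanish because $\mathbb E\sigma=0$. Averaging over $\zeta_t$,
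$$\mathbb E_{t-1}M_t\preceq M_{t-1}+J\,\mathbb E_{t-1}\Big[\frac{4\|r_t\|^2}{\phi_t^2}+8n\mathbf 1\{t<\tau\}\frac{\mu_t^2b_t^2}{\phi_t^2}\Big]\,y_t''(y_t'')^\top .$$
We always have $\phi_t\ge\|r_t\|^2$. On $\{t<\tau\}$ we also have $\phi_t\ge\mu_t\epsilon_0^2b_t^2$. On this event, therefore,
$$\frac{\mu_t^2b_t^2}{\phi_t^2}\le\frac{\mu}{\epsilon_0^{2}\|r_t\|^2}\ \text{ if }\mu_t=\mu,\qquad\frac{\mu_t^2b_t^2}{\phi_t^2}\le\frac1{\epsilon_0^4b_t^2}\ \text{ if }\mu_t=1 .$$
Using $1\le\mathbb E_{t-1}\|r_t\|^2\cdot\mathbb E_{t-1}\|r_t\|^{-2}$ in the second case, we obtain
$$\mathbb E_{t-1}M_t\preceq M_{t-1}+\beta_t\,\mathbb E_{t-1}\big[\|r_t\|^{-2}\big]\,y_t''(y_t'')^\top,$$
where
$$\beta_t=4J+8nJ\epsilon_0^{-4}\Big(\mu+\mathbf 1\{t\in\mathcal S\}\sqrt\mu\,\frac{\mathbb E_{t-1}\|r_t\|^2}{b_t^2}\Big).$$
In particular, $M_t$ is finite almost surely.

Concavity of $\log\det$, the matrix determinant lemma and (8) give
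$$\mathbb E_{t-1}\log\det M_t\le\log\det M_{t-1}+\frac{\beta_t}{(n-2)^2}.$$
By (7) and $n\mu\ge1$, we have $\sum_t\mathbb E\beta_t\le28J\epsilon_0^{-4}Tn\mu$. For small enough $c$, this is at most $\frac n2(n-2)^2$. Hence $\mathbb E\log\det(M_T/n^2)\le n\log8+n/2\le3n$. Finally, $M_T/n^2\succeq\mathbb E_T[I+8H_T/n]$, and Jensen's inequality proves the lemma. ∎

**Lemma 6.** *Under the same condition, $\Pr(\tau\le T)\le1/2$.*

*Proof.* Fix $W$ and the observations before round $t$. Extend $L=L_{t-1}(W,\cdot)$ from the sphere to all $\vartheta\in\mathbb R^n$ by replacing each $\phi_s$ with the affine function
$$\tilde\phi_s(\vartheta)=\|r_s\|^2+\mu_s\big(\|y_s''\|^2-2b_s\langle\vartheta,y_s''\rangle+b_s^2\big).$$
Let $\varphi$ be the density of $N(0,I/n)$, and put $\bar L=\int L\varphi$. This does not depend on $\theta$. Each factor $\ell(\cdot\mid\tilde\phi_s)$ integrates to $1$ or $0$, so $\bar L$ integrates to at most $1$ over $o_1,\dots,o_{t-1}$.

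Suppose $\tau=t$, and write $H=H_T=\sum_{s<t}\alpha_s\alpha_s^\top$. We bound $\bar L$ below by perturbing $\theta$ symmetrically. By the definition of $\alpha_s$,
$$\tilde\phi_s(\theta+h)/o_s=\zeta_s+\Psi(\zeta_s)\langle\alpha_s,h\rangle .$$
Since $\Psi(\zeta)\le\min\{\zeta-1,2-\zeta\}$, for $|a|\le1/2$ we have
$$\Psi\big(\zeta+a\Psi(\zeta)\big)\,\Psi\big(\zeta-a\Psi(\zeta)\big)\ge\Psi(\zeta)^2(1-a^2)^2\ge\Psi(\zeta)^2e^{-4a^2}.$$
Let $\mathcal K=\{h:|\langle\alpha_s,h\rangle|\le1/2\text{ for all }s<t\}$. Pairing $h$ with $-h$ and using AM–GM gives
$$\bar L\ge e^{-n/2}L(\theta)\int_{\mathcal K}e^{-4h^\top Hh}\varphi(h)\,dh=\frac{e^{-n/2}L(\theta)\Pr(G\in\mathcal K)}{\sqrt{\det(I+8H/n)}},$$
where $G\sim N(0,(nI+8H)^{-1})$.

The variances $v_s$ of $\langle\alpha_s,G\rangle$ satisfy $v_s\le1/8$ and $\sum_sv_s=\operatorname{tr}\big(H(nI+8H)^{-1}\big)\le n/8$. By the inequalities of Šidák and Chebyshev,
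$$\Pr(G\in\mathcal K)\ge\prod_s(1-4v_s)\ge e^{-8\sum_sv_s}\ge e^{-n}.$$

Let $E_t$ be the event that $\tau=t$ and $\log\det(I+8H_T/n)\le12n$. It depends only on $W$, $\theta$ and the observations before round $t$. On this event we have shown $L(\theta)\le e^{8n}\bar L$, and we also have $\|\theta-y_t''/b_t\|\le\epsilon_0$.

In the integral defining $\Pr(E_t)$, replace $L(\theta)$ by $e^{8n}\bar L$ and integrate over $\theta$ first. The cap bound gives
$$\Pr(E_t)\le e^{8n}\epsilon_0^{n-1}=e^{9-n}.$$
For small $c$ we have $T\le n^3$. Lemma 5 and Markov's inequality now give $\Pr(\tau\le T)\le\frac14+n^3e^{9-n}\le\frac12$. ∎

We now finish the proof of (b). The event $\{\tau>t\}$ is independent of $\mu_t$, so
$$\mathbb E\sum_t\phi_t\ge\sum_{t\in\mathcal S}\sqrt\mu\,\epsilon_0^2b_t^2\Pr(\tau>t)\ge\frac{\epsilon_0^2}4\sqrt\mu\,\|b\|^2 .$$
This is (6). ∎

### C.3 Proof of (c)

Run the deterministic learner on the observations $\frac l3(\|y_t\|^2+b_t^2)$. This fixes $y_1,\dots,y_T$. Since $2Te^{-d/18}<1$, some unit vector $\theta$ satisfies $|\langle\theta,y_t\rangle|\le\|y_t\|/3$ for all $t$. Consequently,
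$$k_t:=\frac{2l}3\cdot\frac{\|y_t\|^2+b_t^2}{\|y_t-b_t\theta\|^2}\in[l/2,\,l].$$
The admissible costs $f_t(y)=\frac{k_t}2\|y-b_t\theta\|^2$ produce exactly these observations. On this instance the learner pays at least $\frac l3\|b\|^2$, while playing $b_t\theta$ costs $\frac12\|Pb\|^2$. ∎

## Appendix D: Proofs of Theorems 1 and 3

We always have $\mathrm{CR}^*\ge l$. To see this, take $T=1$ and $f_1(y)=\frac l2\|y\pm v\|^2$, with $v$ a unit vector and a random sign. The learner pays at least $l/2$ in expectation, and the offline cost is at most $1/2$.

**Proof of Theorem 1.** If $\rho<1$, the coefficients of $P^{-1}$ are absolutely summable, so $\|y^*\|^2\le C_P\|Py^*\|^2$ for every $y^*$. By (1), playing $0$ costs at most $2\sum_tf_t(y_t^*)+C_Pl\|Py^*\|^2$. Together with $\mathrm{CR}^*\ge l$, this proves the first claim.

For the second claim, choose $b$ with $Pb=(1,0,0,\dots)$. Its generating function is $z/P(z)$, so $\limsup_t|b_t|^{1/t}=\rho$. If $\log\rho>C/d^2$, the bound in Theorem 4(a) tends to infinity with $T$. ∎

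**Proof of Theorem 3.** Since $l\ge1$, we have $m(\kappa d^2)^{2q}\ge1$. Theorem 2 therefore gives
$$\mathrm{CR}^*\le C_P\sqrt\kappa\,m(\kappa d^2)^{2q}=C_P\,l\kappa^{2q-1/2}d^{4q}.$$

For the lower bounds, let $\lambda$ be one of the $\lambda_i$ with modulus $1$ and multiplicity $q$, and put $b_t=\lambda^t\binom{t+q-1}q$. Then $((1-\lambda z)^qb)_t=\lambda^t$, so $\|Pb\|^2\le C_PT$. On the other hand, $\|b\|^2\ge c_PT^{2q+1}$. As $P$ is real, either the real or the imaginary part of $b$ is a real sequence satisfying
$$\|b\|^2/\|Pb\|^2\ge c_PT^{2q}.$$

For $\kappa\ge648$, apply Theorem 4(b) with $T=\lfloor c\kappa d^2\rfloor$. For $2\le\kappa<648$, apply Theorem 4(a) with $T=d^2$. For deterministic algorithms, apply Theorem 4(c) with the largest allowed $T$. If $d<3$, or if no positive $T$ is allowed, then $d$ and $\kappa$ are bounded by universal constants and the bound $\mathrm{CR}^*\ge l$ suffices. ∎
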